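# A short proof of the additive dual representation for optimal stopping under dynamic monetary utility functionals

Claude

*Autonomous unpublished manuscript*

**Keywords:** monetary utility functionals, optimal stopping, duality, domineering claims

**AMS Subject Classification:** 49L20, 60G40, 91B16

**Abstract**

Krätschmer and Schoenmakers extended the martingale dual of optimal stopping in finite discrete time to dynamic monetary utility functionals that are regular, recursive and conditionally translation invariant. We prove their theorem under the same assumptions from one chain of inequalities and a rearrangement of the Bellman equation. The Bellman principle is proved along the way. Neither a nonlinear optional sampling theorem nor a monotone compensator is needed. The method also gives their consumption based representation and, for bounded nonnegative rewards, their multiplicative dual for recursive, conditionally positively homogeneous functionals with $\Phi_t(1)=1$. Equality in the latter is proved for rewards bounded away from zero, or under a continuity condition.

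## 1 Introduction

The value of a stopping problem is a supremum over stopping times, so any exercise rule bounds it from below. Upper bounds come from the dual method of Rogers [11] and Haugh and Kogan [7], anticipated by Davis and Karatzas [4], in which the expectation of a pathwise maximum is minimized over martingales. In incomplete markets, or under model uncertainty, conditional expectations give way to nonlinear monotone maps $\Phi_t$ (cf. e.g. [5]). A family of such maps is called a dynamic monetary utility (DMU) functional.

For regular, recursive and conditionally translation invariant DMU functionals, Krätschmer and Schoenmakers [9, Theorem 5.5] showed that

$$\operatorname*{ess\,sup}_{t\le\tau\le T}\Phi_t(Z_\tau)=\operatorname*{ess\,inf}_{M}\Phi_t\Big(\max_{t\le j\le T}(Z_j-M_j+M_T)\Big).$$

Here $M$ runs through the $\Phi$-martingales starting at zero, and the Doob martingale of the Snell envelope is a minimizer. We take this to be the main theorem of [9], and our purpose is to give it a simpler proof.

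The proof in [9] has three stages. A first induction over stopping times gives the Bellman principle. A second gives the sampling identity

$$\Phi_t(Z_\tau)=\Phi_t(Z_\tau-M_\tau+M_T). \tag{1}$$

Attainment is then deduced from the monotonicity of the predictable part in a nonlinear Doob decomposition. The later proof by Laeven, Schoenmakers, Schweizer and Stadje [10, Proposition A.2] quotes the Bellman principle and rests on two lemmas. One is an optional sampling theorem, and the other extends recursiveness and translation invariance to stopping times.

We show that the sampling stage can be omitted. The pathwise maximum $X$ satisfies $\Phi_j(X)\ge Z_j$ at each *deterministic* date $j\ge t$, and this alone lets us append $\Phi_t(X)$ to the inequality that proves the Bellman principle. No martingale is ever stopped. For attainment we subtract the Doob martingale from the Bellman equation, which turns it into the recursion for a maximum of finitely many numbers.

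The ingredients have predecessors. Backward induction for the value goes back to Snell [13]; see [9] and [6] for nonlinear versions. Claims whose price dominates the reward are the *domineering claims* of Jamshidian [8]. Bouhadou, Lamhadoul and Ouknine [3] recently studied them for $f$-expectations in continuous time, using the martingale property at stopping times and reflected BSDEs. Closest in method is the work of Bender, Schweizer and Zhuo [2, Theorem 3.1], who obtain a dual for discretized reflected BSDEs with convex generator from a supersolution and a pathwise recursion. Their dual is formed with ordinary conditional expectations and martingales, and does not contain the theorem above. For the pathwise recursion in the linear case see also [12]. Our contribution is the observation that these ideas together prove the theorem of [9] directly from its axioms, with no convexity or continuity.

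Section 2 fixes the setting. Sections 3 and 4 contain the entire proof. In Sections 5 and 6 we apply the same method to the multiplicative and the consumption based representations of [9]. An approximation needed only for the former is placed in Appendix A. No result from the literature is used in the proofs.

## 2 Dynamic monetary utility functionals

We adopt the setting of [9]. Fix a filtered probability space $(\Omega,(\mathcal F_t)_{t=0}^T,\mathcal F,\mathrm P)$ with $\mathcal F_0$ trivial. Relations between random variables hold almost surely. Let $\mathfrak X\subseteq L^0(\Omega,\mathcal F,\mathrm P)$ be a vector lattice which contains the constants and is stable under multiplication by $1_A$ for $A\in\mathcal F$. Write $\mathfrak X_t$ for its $\mathcal F_t$-measurable elements and $\mathcal H$ for the set of processes $Z$ with $Z_t\in\mathfrak X_t$ for all $t$. The stopping times with values in $\{t,\dots,T\}$ form the set $\mathcal T_t$.

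A **DMU functional** is a family $\Phi$ of monotone maps $\Phi_t:\mathfrak X\to\mathfrak X_t$, $0\le t\le T$. The additive dual requires three conditions, for all $t$ and all $X\in\mathfrak X$.

(C1) $\Phi_t(1_AX)=1_A\Phi_t(X)$ for $A\in\mathcal F_t$ (**regularity**).

(C2) $\Phi_t(X)=\Phi_t(\Phi_{t+1}(X))$ if $t<T$ (**recursiveness**).

(C3) $\Phi_t(X+U)=\Phi_t(X)+U$ for $U\in\mathfrak X_t$ (**conditional translation invariance**).

**Definition 2.1** *A **$\Phi$-martingale** is a process $M\in\mathcal H$ with $\Phi_t(M_{t+1})=M_t$ for $t<T$. Those with $M_0=0$ form the set $\mathcal M_0^\Phi$.*

**Remark 2.2** Under (C1), if $X=X'$ on $A\in\mathcal F_t$, then $\Phi_t(X)=\Phi_t(X')$ on $A$. Also $\Phi_t(0)=0$, so that (C1) and (C3) give $\Phi_t(U)=U$ for $U\in\mathfrak X_t$. Under (C1)–(C3), repeated use of (C2) therefore gives $\Phi_t(M_T)=M_t$ for every $\Phi$-martingale $M$ and every $t\le T$.

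## 3 The optimal stopping problem

The Snell envelope of $Z\in\mathcal H$ is

$$Y_t^*:=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\Phi_t(Z_\tau).$$

Define $Y\in\mathcal H$ by the Bellman equation

$$Y_T:=Z_T,\qquad Y_t:=Z_t\vee\Phi_t(Y_{t+1})\quad(t<T), \tag{2}$$

and put $\tau_t^*:=\min\{j\ge t\mid Y_j=Z_j\}\in\mathcal T_t$.

**Lemma 3.1** *Let $\Phi$ be a regular recursive DMU functional with $\Phi_j(Z_j)=Z_j$ for all $j$. If $\tau\in\mathcal T_t$, and if $X\in\mathfrak X$ satisfies $\Phi_j(X)\ge Z_j$ for $t\le j\le T$, then*

$$\Phi_t(Z_\tau)\le Y_t\le\Phi_t(X).$$

*The first inequality does not involve $X$ and is an equality for $\tau=\tau_t^*$. In particular $Y=Y^*$.*

**Proof:**
The case $t=T$ is immediate. Assume the assertions for $t+1$. Choose $\sigma\in\mathcal T_{t+1}$ equal to $\tau$ on $[\tau>t]$, for instance $\sigma=\tau\vee(t+1)$. By (C1), (C2), monotonicity and the induction hypothesis,

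$$\begin{aligned}
\Phi_t(Z_\tau)&=1_{[\tau=t]}Z_t+1_{[\tau>t]}\Phi_t(\Phi_{t+1}(Z_\sigma))\\
&\le Z_t\vee\Phi_t(Y_{t+1})=Y_t\\
&\le Z_t\vee\Phi_t(\Phi_{t+1}(X))=\Phi_t(X).
\end{aligned}\tag{3}$$

For $\tau=\tau_t^*$ choose $\sigma=\tau_{t+1}^*$. Then $\Phi_{t+1}(Z_\sigma)=Y_{t+1}$ and $[\tau=t]=[Z_t\ge\Phi_t(Y_{t+1})]$, so the first inequality is an equality. ■

**Remark 3.2** The Bellman principle in [9, Theorem 3.3] concerns any $Z\in\mathcal H$ and any regular $\Phi$ with $\Phi_t=\Psi_t\circ\Phi_{t+1}$ for monotone maps $\Psi_t:\mathfrak X_{t+1}\to\mathfrak X_t$. The first two lines of (3) prove this version too. One takes $Y_T=\Phi_T(Z_T)$, $Y_t=\Phi_t(Z_t)\vee\Psi_t(Y_{t+1})$ and $\tau_t^*=\min\{j\ge t\mid Y_j=\Phi_j(Z_j)\}$, and obtains

$$\Phi_t(Z_\tau)=1_{[\tau=t]}\Phi_t(Z_t)+1_{[\tau>t]}\Psi_t(\Phi_{t+1}(Z_\sigma))\le Y_t,$$

with equality for $\tau=\tau_t^*$. We shall not need this.

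## 4 Additive dual upper bounds

Assume (C1)–(C3), so that Lemma 3.1 applies to every $Z\in\mathcal H$. The **Doob martingale** of $Y=Y^*$ is the element $M^*\in\mathcal M_0^\Phi$ for which $Y-M^*$ is predictable. It exists and is unique, being given recursively by

$$M_0^*=0,\qquad Y_{t+1}-M_{t+1}^*=\Phi_t(Y_{t+1})-M_t^*. \tag{4}$$

Indeed, (4) makes $Y-M^*$ predictable. Whenever $Y-M^*$ is predictable, (C3) gives $Y_{t+1}-M^*_{t+1}=\Phi_t(Y_{t+1})-\Phi_t(M^*_{t+1})$, so the recursion is equivalent to the martingale property.

**Theorem 4.1** ([9, Theorem 5.5]) *Let the DMU functional $\Phi$ satisfy (C1)–(C3), let $Z\in\mathcal H$, and let $M^*$ be the Doob martingale of $Y^*$. Then, for $0\le t\le T$,*

$$Y_t^*=\operatorname*{ess\,inf}_{M\in\mathcal M_0^\Phi}\Phi_t\Big(\max_{t\le j\le T}(Z_j-M_j+M_T)\Big)=\Phi_t\Big(\max_{t\le j\le T}(Z_j-M_j^*+M_T^*)\Big).$$

**Proof:**
Let $M\in\mathcal M_0^\Phi$ and $X:=\max_{t\le j\le T}(Z_j-M_j+M_T)\in\mathfrak X$. For $t\le j\le T$, monotonicity and (C3) give

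$$\Phi_j(X)\ge Z_j-M_j+\Phi_j(M_T)=Z_j.$$

Hence $Y_t^*=Y_t\le\Phi_t(X)$ by Lemma 3.1.

Now subtract $M_t^*$ from (2), insert (4), and iterate:

$$Y_t-M_t^*=(Z_t-M_t^*)\vee(Y_{t+1}-M_{t+1}^*)=\dots=\max_{t\le j\le T}(Z_j-M_j^*). \tag{5}$$

(For $t=T$ the two ends agree by definition.) Thus for $M=M^*$ we have $X=Y_t-M_t^*+M_T^*$, and (C3) yields $\Phi_t(X)=Y_t$. ■

**Remark 4.2** The sampling identity (1) is not implicit in this argument. If (C1) is weakened to $\Phi_t(0)=0$, the last line of (3) and the proof above still show that the dual minimum equals the solution $Y_t$ of (2) and is attained at (4). Full regularity serves only to identify $Y$ with $Y^*$. Under the weaker assumption (1) can fail, as the next example shows.

**Example 4.3** Let $\Omega=\{1,2,\dots\}$ with $\mathrm P(\{n\})=2^{-n}$, and let $T=2$. Let $\mathcal F_1$ be generated by $A=\{1\}$, and let $\mathcal F_2=\mathcal F$ consist of all subsets. On $\mathfrak X=\{X\mid\sup_n|X(n)|/n<\infty\}$ put

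$$\Phi_2(X)=X,\qquad\Phi_1(X)=E[X\mid\mathcal F_1]+\limsup_{n\to\infty}X(n)/n,\qquad\Phi_0(X)=E[\Phi_1(X)].$$

This DMU functional satisfies (C2), (C3) and $\Phi_t(0)=0$. With $I(n)=n$, the process $M=(0,0,I-\Phi_1(I))$ is a $\Phi$-martingale, and $M_2=-1$ on $A$. For $t=1$, $Z=0$ and $\tau=2-1_A$, the two sides of (1) are $0$ and $-1_A$.

## 5 Multiplicative dual upper bounds

Dividing the Bellman equation by a martingale leads to the nonlinear version of Jamshidian's dual [8]. In this section $\mathfrak X=L^\infty(\Omega,\mathcal F,\mathrm P)$, as in [9, Section 6]. We drop (C3) and consider the following conditions, for all $t$.

(C4) $\Phi_t(1)=1$, and $\Phi_t(UX)=U\Phi_t(X)$ for $X\in\mathfrak X$ and $0\le U\in\mathfrak X_t$.

(C5) For each $X\ge0$ in $\mathfrak X$ there is a function $g\ge0$ with $g(\eta)\to0$ as $\eta\downarrow0$, such that $\Phi_t(X\vee\eta)\le\Phi_t(X)+g(\eta)$ for $\eta>0$.

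Let $\mathcal M_{+1}^\Phi$ consist of the strictly positive $\Phi$-martingales $N$ with $N_0=1$, and put

$$X_t^N:=\max_{t\le j\le T}\frac{Z_jN_T}{N_j}.$$

At time $t$ we admit only those $N$ for which $X_t^N$ is bounded, since otherwise $\Phi_t(X_t^N)$ is undefined.

**Theorem 5.1** ([9, Theorem 6.3]) *Let the DMU functional $\Phi$ on $L^\infty$ satisfy (C2) and (C4), let $Z\in\mathcal H$ be nonnegative, and let $0\le t\le T$.*

*(i) $Y_t^*\le\Phi_t(X_t^N)$ for every admitted $N\in\mathcal M_{+1}^\Phi$.*

*(ii) If $Z\ge\delta$ for a constant $\delta>0$, equality holds for the multiplicative Doob martingale, given by $N_0^*=1$ and $N_{j+1}^*=N_j^*Y_{j+1}^*/\Phi_j(Y_{j+1}^*)$.*

*(iii) If (C5) holds, then $Y_t^*=\operatorname*{ess\,inf}_N\Phi_t(X_t^N)$, where $N$ runs through the admitted martingales.*

**Proof:**
Condition (C4) implies (C1) and $\Phi_j(U)=U$ for $0\le U\in\mathfrak X_j$. So Lemma 3.1 applies, and $\Phi_j(N_T)=N_j$ by (C2). For $j\ge t$,

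$$N_j\Phi_j(X_t^N)=\Phi_j(N_jX_t^N)\ge\Phi_j(Z_jN_T)=Z_jN_j.$$

Cancelling $N_j$ and applying the lemma gives (i).

In (ii), both $Y_{j+1}$ and $\Phi_j(Y_{j+1})$ are bounded and at least $\delta$. Hence $N^*$ and $1/N^*$ are bounded, and $N^*$ is a $\Phi$-martingale by (C4). Dividing (2) by $N_t^*$ gives

$$\frac{Y_t}{N_t^*}=\frac{Z_t}{N_t^*}\vee\frac{Y_{t+1}}{N_{t+1}^*}=\dots=\max_{t\le j\le T}\frac{Z_j}{N_j^*}.$$

Thus $X_t^{N^*}=Y_tN_T^*/N_t^*$, and (C4) yields $\Phi_t(X_t^{N^*})=Y_t$. Statement (iii) is derived from (i) and (ii) in Appendix A. ■

**Remark 5.2** The normalization $\Phi_t(1)=1$ is not listed in [9, Theorem 6.3], but it is used in the proof of Lemma 6.1 there. It cannot be omitted. Take $T=1$, $\mathcal F=\mathcal F_1$, $\Phi_1(X)=X$, $\Phi_0(X)=2E[X]$, $Z=(1,0)$ and $N=(1,\tfrac12)$. Then $Y_0^*=2$, whereas $\Phi_0(X_0^N)=1$.

## 6 Consumption based representation

We return to a general $\mathfrak X$. The consumption approach of Belomestny and Milstein [1] was extended to DMU functionals in [9] by a further induction. That induction is not needed here, because the random variable in question is the optimal pathwise maximum of Theorem 4.1.

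**Corollary 6.1** ([9, Theorem 7.1]) *Let the DMU functional $\Phi$ satisfy (C1)–(C3). For $Z\in\mathcal H$ and $0\le t\le T$,*

$$Y_t^*=\Phi_t\Big(Z_T+\sum_{j=t}^{T-1}\big(Z_j-\Phi_j(Y_{j+1}^*)\big)^+\Big).$$

**Proof:**
By (5), (4) and (2), in this order,

$$\begin{aligned}
\max_{t\le j\le T}(Z_j-M_j^*+M_T^*)&=Y_t+M_T^*-M_t^*\\
&=Y_T+\sum_{j=t}^{T-1}\big(Y_j-\Phi_j(Y_{j+1})\big)\\
&=Z_T+\sum_{j=t}^{T-1}\big(Z_j-\Phi_j(Y_{j+1})\big)^+.
\end{aligned}$$

Apply $\Phi_t$ and Theorem 4.1. ■

## Concluding remark

Lemma 3.1 uses neither translation invariance nor homogeneity. Each of these properties supplies a way of turning a martingale into a claim $X$ with $\Phi_j(X)\ge Z_j$, and of removing $\Phi_t$ from the Bellman equation. The argument depends on there being finitely many exercise dates, and we make no claim about continuous time.

## A Appendix

**Proof of Theorem 5.1 (iii):**
For $\varepsilon>0$ let $Y^\varepsilon$ solve (2) for the reward $Z\vee\varepsilon$. Apply (i) to $Z$ and (ii) to $Z\vee\varepsilon$. Since $0\le Z\le Z\vee\varepsilon$, monotonicity gives

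$$Y_t\le\operatorname*{ess\,inf}_N\Phi_t(X_t^N)\le Y_t^\varepsilon.$$

It remains to show that $\|Y_t^\varepsilon-Y_t\|_\infty\to0$ as $\varepsilon\downarrow0$. This is clear for $t=T$. Assume it for $t+1$, take $g$ from (C5) for $X=Y_{t+1}$, and fix $\eta>0$. For all small $\varepsilon$,

$$Y_{t+1}^\varepsilon\le Y_{t+1}+\eta^2\le(1+\eta)(Y_{t+1}\vee\eta).$$

By (C4), (C5) and (2),

$$Y_t^\varepsilon=Z_t\vee\varepsilon\vee\Phi_t(Y_{t+1}^\varepsilon)\le\varepsilon+(1+\eta)\big(Y_t+g(\eta)\big).$$

Hence $\limsup_{\varepsilon\downarrow0}\|Y_t^\varepsilon-Y_t\|_\infty\le\eta\|Y_t\|_\infty+(1+\eta)g(\eta)$, and we let $\eta\downarrow0$. ■
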